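\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[MDP for the Hayashi--Yoshida estimator]{Moderate deviations for the Hayashi--Yoshida estimator: a short proof and the exact condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Djellout, Guillin, Jiang and Samoura stated a moderate deviation principle for the Hayashi--Yoshida estimator under general deterministic sampling. As printed, the statement is false. We show that under their hypotheses the conclusion holds if and only if one explicit condition is met. The proof is short: the principle follows from a diagonalisation and one Cauchy--Schwarz estimate, with no limit theorem for dependent variables.
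\end{abstract}

\maketitle

\section{Motivation and context}

A moderate deviation principle (MDP) says that the Gaussian approximation given by a central limit theorem remains correct, on the logarithmic scale, some way into the tails.

\medskip

For instance, let $Z_1,Z_2,\dots$ be independent standard normal variables, let $x>0$ and let $1\ll b_n\ll\sqrt n$. Then
$$
\Prob\Big(\sum_{k\le n}(Z_k^2-1)\ge xb_n\sqrt n\Big)=\exp\Big(-(1+o(1))\frac{x^2b_n^2}{4}\Big).
$$
If the summands carry unequal weights, the heaviest one may produce the deviation by itself at a smaller cost, and the Gaussian estimate fails. We shall see that this is the only obstruction to the MDP for the driftless Hayashi--Yoshida estimator.

\medskip

The model is
\begin{equation}\label{model}
dX_{\ell,t}=\beta_\ell(t,\omega)\,dt+\sigma_{\ell,t}\,dW_{\ell,t},\qquad \ell=1,2,\quad 0\le t\le T.
\end{equation}
Here $W_1,W_2$ are Wiener processes with $d\langle W_1,W_2\rangle_t=\rho_t\,dt$. The functions $\sigma_1,\sigma_2\in L^2[0,T]$ and $\rho:[0,T]\to[-1,1]$ are deterministic and measurable, and the drifts are progressively measurable. Put
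$$
M_{\ell,t}=\int_0^t\sigma_{\ell,s}\,dW_{\ell,s},\qquad
\theta=\int_0^T\sigma_{1,t}\sigma_{2,t}\rho_t\,dt .
$$

Real random variables $Y_n$ satisfy the large deviation principle (LDP) with speed $b_n^2$ and rate function $L$ if, for all closed $F$ and open $G$,
$$
\limsup_{n}\frac{\log\Prob(Y_n\in F)}{b_n^2}\le-\inf_FL,\qquad
\liminf_{n}\frac{\log\Prob(Y_n\in G)}{b_n^2}\ge-\inf_GL .
$$

\medskip

{\bf The estimator.} For each $n$, the process $X_1$ is observed at deterministic times $0=t_0<\dots<t_n=T$, and $X_2$ at $0=s_0<\dots<s_{m(n)}=T$. The letters $I,I'$ always range over the intervals $(t_{i-1},t_i]$, and $J,J'$ over the intervals $(s_{j-1},s_j]$. We write $I\sim J$ if $I\cap J\neq\emptyset$, and $\Delta X(E)$ for the increment of $X$ over an interval $E$. The estimator of $\theta$ due to Hayashi and Yoshida \cite{HY05,HY08}, and its version with the drift removed, are
$$
U_n=\sum_{I\sim J}\Delta X_1(I)\Delta X_2(J),\qquad
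V_n=\sum_{I\sim J}\Delta M_1(I)\Delta M_2(J).
$$

The main theorem of Djellout, Guillin, Jiang and Samoura \cite[Theorem 2.1]{DGJS} asserts an MDP for $V_n$ under conditions (C1) and (C2) below. Their argument merges intervals to obtain a $2$-dependent sum. It then applies an MDP for $m$-dependent variables, which is reduced by blocking to one for independent variables.

\emph{That theorem cannot be proved as printed, because it is false} (Remark \ref{counter}). Theorem \ref{main} proves its conclusion in every case in which it is true, and identifies these cases. The companion result for $U_n$ is corrected in Theorem \ref{drift}. We do not discuss the results of \cite{DGJS} on bipower variation.

\medskip

{\bf Earlier work.} Expanding the Laplace transform is the method of Djellout, Guillin and Wu \cite{DGW} for realised volatility; see \cite[Remark 2.2]{DGJS}. Dalalyan and Yoshida \cite[Section 3.2]{DaY} diagonalised $V_n$ as a Gaussian quadratic form, on the way to Edgeworth expansions.

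The closest work is by Djellout and Yang, who also use quadratic forms. For continuous positive volatilities, \cite[Theorem 5.2]{DY1} gives the MDP for grids with mesh $O(1/n)$ and boundedly many overlaps per interval, when $n\Var V_n$ has a positive limit. In \cite{DY2} they treat Poisson sampling with constant coefficients. There they bound the eigenvalues by a multiple of the mesh using the Schur test, and show that one long gap creates a large eigenvalue which can destroy the MDP. The identity \eqref{star}, its use for the variance, the first step of Lemma \ref{lower} and the isolation of the top eigenvalue all appear in \cite[Sections 4 and 5]{DY2}.

What we add is that the largest absolute eigenvalue lies between $\gamma_n/6$ and $2\gamma_n$, for an explicit local quantity $\gamma_n$, whatever the grids and the coefficients. The upper bound uses only that, of two overlapping intervals, one contains the right endpoint of the other. It is a weighted form of the familiar way of bounding the spectral radius of a graph by orienting its edges (see \cite{Hayes}). It makes the merging, blocking and tail conditions of \cite{DGJS} unnecessary. It also replaces the band structure of \cite{DY1} and the Schur test of \cite{DY2}, and needs none of the regularity assumed in those papers.

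\medskip

Section 2 contains the statements and Section 3 the proofs. The appendix proves the elementary criterion for weighted chi-square sums on which they rest.

\section{Main results}

\subsection{Moderate deviations without drift}

For a Borel set $E$, let
$$
\nu_\ell(E)=\int_E\sigma_{\ell,t}^2\,dt,\qquad \nu(E)=\int_E\sigma_{1,t}\sigma_{2,t}\rho_t\,dt .
$$
Let $r_n$ be the largest length of an interval $I$ or $J$. The sets
$$
I^*=\bigcup_{J:\,I\sim J}J,\qquad J^*=\bigcup_{I:\,I\sim J}I
$$
are intervals of length at most $3r_n$. Define
\begin{align*}
v_n&=\sum_{I\sim J}\nu_1(I)\nu_2(J)+\sum_I\nu(I)^2+\sum_J\nu(J)^2-\sum_{I,J}\nu(I\cap J)^2,\\
\gamma_n&=\max_I\sqrt{\nu_1(I)\nu_2(I^*)}\ \vee\ \max_J\sqrt{\nu_1(J^*)\nu_2(J)} .
\end{align*}
The hypotheses of \cite[Theorem 2.1]{DGJS} on the positive sequences $(c_n)$ and $(b_n)$ are the following.

\medskip
\noindent{\bf (C1)} $c_n\to0$ and $v_n/c_n\to\Sigma\in(0,\infty)$.

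\smallskip
\noindent{\bf (C2)} $b_n\to\infty$, $\ b_n\sqrt{c_n}\to0$ and $b_n/(\sqrt{c_n}\log n)\to\infty$.
\medskip

We say that $V_n$ \emph{satisfies the MDP} if $(V_n-\theta)/(b_n\sqrt{c_n})$ satisfies the LDP with speed $b_n^2$ and rate function $x^2/(2\Sigma)$, and likewise for $U_n$.

\begin{thm}\label{main}
Assume {\bf (C1)} and $b_n\to\infty$. Then $V_n$ satisfies the MDP if and only if
\begin{equation}\label{sharp}
\frac{b_n\gamma_n}{\sqrt{c_n}}\longrightarrow0 .
\end{equation}
\end{thm}

\begin{rem}
In \cite{DGJS}, (C1) is written after merging the intervals $I$ that lie in a common $J$. This gives the same number $v_n$, as noted in \cite[Remark 2.3]{DGJS}: merging does not change $V_n$, and $v_n=\Var V_n$ by Lemma \ref{variance} below.
\end{rem}

\begin{rem}[When (C2) is enough]
If $\gamma_n=O(c_n)$, then (C2) implies \eqref{sharp}, so the theorem of \cite{DGJS} holds as printed. Since
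$$
\gamma_n\le\sqrt3\,\|\sigma_1\|_\infty\|\sigma_2\|_\infty\,r_n,
$$
this is the case when the volatilities are bounded and $r_n=O(c_n)$. For bounded volatilities it covers the equidistant and alternating schemes of \cite{DGJS}, and the grids of \cite[Theorem 5.2]{DY1} without the restriction on overlaps.

In general $\gamma_n\le\sqrt3\,\alpha_n$, where $\alpha_n$ is the largest of all the numbers $\nu_\ell(I)$ and $\nu_\ell(J)$. Thus \eqref{sharp} is a weakening of the condition $b_n\alpha_n/\sqrt{c_n}\to0$, which \cite[Remark 2.2]{DGJS} proposes to drop altogether.
\end{rem}

\begin{rem}[A counterexample to the printed statement]\label{counter}
Let $T=1$ and let $X_1=X_2$ be a standard Wiener process. Observe both on the same grid, made of one interval of length $n^{-2/3}$ and $n-1$ further intervals of equal length. Then $nv_n=2n\sum_I|I|^2\to2$. So (C1) and (C2) hold with $c_n=1/n$, $\Sigma=2$ and $b_n=n^{1/3}$, and $r_n\to0$. But $b_n\gamma_n/\sqrt{c_n}=n^{1/6}$ for large $n$, so the MDP fails.

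The reason is that the single term $n^{-2/3}Z_1^2$ reaches the level $b_n\sqrt{c_n}=n^{-1/6}$ at an exponential cost of order $n^{1/2}$, far below $b_n^2=n^{2/3}$. The proof in \cite{DGJS} misses this because it tests the tails of the summands at the level $b_n/\sqrt{c_n}$, where the normalisation calls for $b_n\sqrt{c_n}$.
\end{rem}

\subsection{Moderate deviations with a bounded drift}

For $U_n$, \cite[Theorem 2.2]{DGJS} adds the first two of the following conditions.

\medskip
\noindent{\bf (C3)} $\beta_1,\beta_2\in L^\infty(dt\otimes\Prob)$.

\smallskip
\noindent{\bf (C4)} $r_n^2/c_n\to0$.

\smallskip
\noindent{\bf (C5)} $d_n:=\sum_{I\sim J}\big(\nu_1(I)|J|+|I|\nu_2(J)\big)=o(b_n^2c_n)$.

\begin{thm}\label{drift}
Assume {\bf (C1)}, {\bf (C3)}, {\bf (C4)}, {\bf (C5)} and $b_n\to\infty$. Then $U_n$ satisfies the MDP if and only if \eqref{sharp} holds.
\end{thm}

\begin{rem}
Condition (C5) is automatic in two common situations. One is $r_n=O(c_n)$, because $d_n\le3r_n(\|\sigma_1\|_2^2+\|\sigma_2\|_2^2)$. The other is $\sigma_1,\sigma_2\ge\kappa>0$ with $\rho\ge0$, the sign assumed in \cite{DGJS}. Then $\sum_J\nu(I\cap J)^2\le\nu(I)^2$, and hence
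$$
d_n\le2\kappa^{-2}\sum_{I\sim J}\nu_1(I)\nu_2(J)\le2\kappa^{-2}v_n=O(c_n).
$$
The example of Remark \ref{counter} satisfies (C3) and (C4) and has $U_n=V_n$, so it also refutes \cite[Theorem 2.2]{DGJS}. Remark \ref{counter2} shows that (C5) cannot be omitted even when \eqref{sharp} holds.
\end{rem}

\section{Proofs}

\noindent\emph{\textbf{Proof of Theorem \ref{main}.}}
Only the law of $(M_1,M_2)$ matters, so we may realise it with a planar Brownian motion $B$. For $h\in H=L^2((0,T];\R^2)$ let $B(h)=\int_0^Th\cdot dB$, and take $\Delta M_1(E)=B(f_E)$ and $\Delta M_2(E)=B(g_E)$, where
$$
f_E=\mathbf 1_E\,\sigma_1\,(1,0),\qquad g_E=\mathbf 1_E\,\sigma_2\,\big(\rho,\sqrt{1-\rho^2}\big).
$$
These vectors are supported in $E$, with $\|f_E\|^2=\nu_1(E)$ and $\|g_E\|^2=\nu_2(E)$.

Let $H_0$ be the finite-dimensional span of the $f_I$ and $g_J$. Choose an orthonormal basis $(e_k)$ of $H_0$ which diagonalises the quadratic form
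$$
Q(h):=\sum_{I\sim J}\ip{f_I}{h}\ip{g_J}{h}=\sum_k\lambda_k\ip{e_k}{h}^2,\qquad h\in H.
$$
The $Z_k=B(e_k)$ are independent standard normal variables. The random vector $Z=\sum_kZ_ke_k$ satisfies $\ip{h}{Z}=B(h)$ for $h\in H_0$. Therefore
\begin{equation}\label{diag}
V_n=Q(Z)=\sum_k\lambda_kZ_k^2,\qquad
\Lambda_n:=\max_k|\lambda_k|=\sup_{\|h\|\le1}|Q(h)| .
\end{equation}
To apply Proposition \ref{chi} of the appendix, we need the first two moments of $V_n$ and the size of $\Lambda_n$. The moments are known from \cite{HY05,HY08}, and we include the computation.

\begin{lem}\label{variance}
$\E V_n=\theta$ and $\Var V_n=v_n$.
\end{lem}

\begin{proof}
The mean is $\sum_{I\sim J}\nu(I\cap J)=\theta$. Next,
\begin{equation}\label{star}
I^*\cap J^*=I\cup J\qquad\text{whenever }I\sim J .
\end{equation}
Indeed, both $I^*$ and $J^*$ contain the interval $I\cup J$. If $I$ ends no later than $J$, then $I^*$ ends where $J$ does; otherwise $J^*$ ends where $I$ does. The left ends behave in the same way.

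By Wick's formula, the covariance of $\Delta M_1(I)\Delta M_2(J')$ and $\Delta M_1(I')\Delta M_2(J)$ is
$$
\nu_1(I\cap I')\,\nu_2(J\cap J')+\nu(I\cap J)\,\nu(I'\cap J').
$$
Summing over $I\sim J'$ and $I'\sim J$ gives
$$
\Var V_n=\sum_{I\sim J}\nu_1(I)\nu_2(J)+\sum_{I\sim J}\nu(I\cap J)\,\nu(I^*\cap J^*).
$$
By \eqref{star}, the last factor is $\nu(I)+\nu(J)-\nu(I\cap J)$, so the total is $v_n$.
\end{proof}

\begin{lem}\label{upper}
$\Lambda_n\le2\gamma_n$.
\end{lem}

\begin{proof}
Let $\|h\|\le1$, $x_I=\|h\mathbf 1_I\|$ and $y_J=\|h\mathbf 1_J\|$. Then $\sum_Ix_I^2=\sum_Jy_J^2\le1$ and
$$
|Q(h)|\le\sum_{I\sim J}x_I\,y_J\sqrt{\nu_1(I)\nu_2(J)} .
$$
Consider the pairs in which $J$ contains the right endpoint of $I$. Each $I$ occurs in just one of them, so by Cauchy--Schwarz they contribute at most
$$
\Big(\sum_Ix_I^2\Big)^{1/2}\Big(\sum_Jy_J^2\,\nu_1(J^*)\nu_2(J)\Big)^{1/2}\le\gamma_n .
$$
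In all other pairs $I$ contains the right endpoint of $J$. By symmetry, these also contribute at most $\gamma_n$.
\end{proof}

The next lemma is used only for the necessity of \eqref{sharp}.

\begin{lem}\label{lower}
$\gamma_n\le6\Lambda_n$.
\end{lem}

\begin{proof}
For any $f,g\in H$ there is $h$ in their span with
\begin{equation}\label{test}
\|h\|\le1,\qquad |\ip{f}{h}\ip{g}{h}|\ge\tfrac12\|f\|\,\|g\| .
\end{equation}
Indeed, we may assume that $f,g$ are unit vectors with $\ip fg\ge0$, and then $h=(f+g)/\|f+g\|$ gives the value $(1+\ip fg)/2$.

If $h$ is supported in $J$, then $Q(h)=\ip{f_J}{h}\ip{g_J}{h}$. So \eqref{test} gives $\|f_J\|\,\|g_J\|\le2\Lambda_n$. If $h$ is supported in $I^*$, then by \eqref{star}
$$
Q(h)=\sum_{J:\,I\sim J}\ip{f_{I\cup J}}{h}\ip{g_J}{h}
=\ip{f_I}{h}\ip{g_{I^*}}{h}+\sum_{J:\,I\sim J}\ip{f_{J\setminus I}}{h}\ip{g_J}{h}.
$$
For $\|h\|\le1$, the last sum has modulus at most $\sum_J\|f_J\|\,\|g_J\|\,\|h\mathbf 1_J\|^2\le2\Lambda_n$. Hence $|\ip{f_I}{h}\ip{g_{I^*}}{h}|\le3\Lambda_n$, and \eqref{test} gives $\sqrt{\nu_1(I)\nu_2(I^*)}\le6\Lambda_n$. Exchanging the two processes gives the same bound for $\sqrt{\nu_1(J^*)\nu_2(J)}$.
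\end{proof}

By \eqref{diag}, Lemma \ref{variance} and (C1), the variable
$$
\frac{V_n-\theta}{\sqrt{c_n}}=\sum_k\frac{\lambda_k}{\sqrt{c_n}}\,(Z_k^2-1)
$$
has variance tending to $\Sigma$. By Proposition \ref{chi}, $V_n$ satisfies the MDP if and only if $b_n\Lambda_n/\sqrt{c_n}\to0$. By Lemmas \ref{upper} and \ref{lower}, this is equivalent to \eqref{sharp}.\quad$\Box$

\bigskip

\noindent\emph{\textbf{Proof of Theorem \ref{drift}.}}
We use two standard facts.
\begin{itemize}
\item If $\xi$ is a standard Gaussian vector and $F$ is $C$-Lipschitz, then $\Prob(F(\xi)\ge\E F(\xi)+u)\le e^{-u^2/(2C^2)}$ for $u>0$ \cite[Theorem 5.6]{BLM}.
\item If $b_n^{-2}\log\Prob(|Y_n-Y_n'|>\delta)\to-\infty$ for every $\delta>0$, then an LDP with speed $b_n^2$, whose rate function has compact level sets, passes from $Y_n$ to $Y_n'$ \cite[Theorem 4.2.13]{DZ}.
\end{itemize}
By Theorem \ref{main}, it suffices to show that $(U_n-V_n)/(b_n\sqrt{c_n})$ is negligible in the sense of the second fact.

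Let $K$ bound both drifts. Expanding the products gives
$$
|U_n-V_n|\le3K^2Tr_n+KG_1+KG_2,
$$
where $G_1=\sum_J|J|\,|\Delta M_1(J^*)|$ and $G_2=\sum_I|I|\,|\Delta M_2(I^*)|$. The first term is $o(\sqrt{c_n})$ by (C4). By symmetry it remains to treat $G_1$.

Write $\Delta M_1(I)=\sqrt{\nu_1(I)}\,\xi_I$ with $\xi$ a standard Gaussian vector. Then $G_1$ is a seminorm of $\xi$, and
$$
G_1\le\sum_I|I^*|\sqrt{\nu_1(I)}\,|\xi_I|\le3r_n\|\sigma_1\|_2\,|\xi| .
$$
It is therefore $3r_n\|\sigma_1\|_2$-Lipschitz. By Cauchy--Schwarz and (C5),
$$
\E G_1\le\sum_J|J|\sqrt{\nu_1(J^*)}\le\sqrt{Td_n}=o(b_n\sqrt{c_n}).
$$
So for each $\delta>0$ and all large $n$,
$$
\frac1{b_n^2}\log\Prob\big(G_1\ge2\delta b_n\sqrt{c_n}\big)\le-\frac{\delta^2c_n}{18\,r_n^2\|\sigma_1\|_2^2},
$$
which tends to $-\infty$ by (C4).\quad$\Box$

\begin{rem}\label{counter2}
The proof in \cite{DGJS} treats sums of absolute increments as if they were centred. Their mean, which (C5) controls, can matter.

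Take $T=2$, $\rho=0$, $\sigma_1=1$, $\sigma_2=\mathbf 1_{[0,1]}$, $\beta_1=0$ and
$$
\beta_2(t)=\mathbf 1_{\{t>1\}}\sum_{k\ge1}k^{-2}\operatorname{sgn}\big(W_{1,t}-W_{1,t-2^{-k}}\big),
$$
so that $|\beta_2|\le2$. For both processes, cut $(1,2]$ into $N=\lfloor n^{2/3}\rfloor$ equal intervals and $(0,1]$ into $n-N$ equal intervals. Then $v_n=\gamma_n=1/(n-N)$. With $c_n=1/n$ and $b_n=n^{1/12}$, conditions (C1)--(C4) and \eqref{sharp} hold, and $\Sigma=1$. In particular $V_n$ satisfies the MDP.

Put $R_n=U_n-V_n=\sum_{I\subset(1,2]}\Delta W_1(I)\int_I\beta_2\,dt$. Cauchy--Schwarz gives $\E R_n^2\le4/N$. For $t\in I=(a,a+1/N]\subset(1,2]$ and $0<u<1$,
$$
\E\big[\Delta W_1(I)\operatorname{sgn}(W_{1,t}-W_{1,t-u})\big]=\sqrt{\frac{2}{\pi u}}\,\min(u,t-a)\ge0 .
$$
Keep only the $k$ with $1/(4N)<2^{-k}\le1/(2N)$, and only the right half of each $I$. This gives $\E R_n\ge cN^{-1/2}(\log n)^{-2}$ for some $c>0$, so $\E R_n/(b_n\sqrt{c_n})\to\infty$. By Cauchy--Schwarz again,
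$$
\Prob\big(R_n>\tfrac12\E R_n\big)\ge\frac{(\E R_n)^2}{4\,\E R_n^2}\ge\frac{c^2}{16(\log n)^4}.
$$
If $U_n$ also satisfied the MDP, the left side would be at most $e^{-b_n^2/4}$ for large $n$, a contradiction.

This drift depends on the past of the path. We do not decide whether (C5) can be omitted for drifts that depend on $(t,X_t)$ alone.
\end{rem}

\section{Appendix A}

Deviations of Gaussian quadratic forms have long been studied through their explicit Laplace transform; see Bercu, Gamboa and Rouault \cite{BGR} and Bryc and Dembo \cite{BD}. Schulte and Th\"ale \cite{ST} prove an MDP in every Wiener chaos by the method of cumulants. Their Proposition 3 shows how the tail of a few summands limits its range. Both halves of the criterion below use these standard ideas, and we claim no novelty for it.

\subsection{Moderate deviations for weighted chi-square sums}

\begin{prop}\label{chi}
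Let $S_n=\sum_k\mu_{n,k}(Z_k^2-1)$ be finite sums with real weights, where the $Z_k$ are independent standard normal variables. Assume that $\Var S_n=2\sum_k\mu_{n,k}^2\to\Sigma\in(0,\infty)$ and $b_n\to\infty$. Then $S_n/b_n$ satisfies the LDP with speed $b_n^2$ and rate function $x^2/(2\Sigma)$ if and only if $b_n\max_k|\mu_{n,k}|\to0$.
\end{prop}

\begin{proof}
Suppose that $b_n\max_k|\mu_{n,k}|\to0$. As $u\to0$,
$$
\log\E e^{u(Z_1^2-1)}=-u-\tfrac12\log(1-2u)=u^2(1+O(u)).
$$
Hence, for each $z\in\R$,
$$
\frac1{b_n^2}\log\E e^{zb_nS_n}=(1+o(1))\,z^2\sum_k\mu_{n,k}^2\longrightarrow\frac{\Sigma z^2}2 .
$$
The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} states that if $b_n^{-2}\log\E e^{zb_n^2Y_n}$ converges on $\R$ to a finite differentiable function, then $Y_n$ satisfies the LDP with speed $b_n^2$ and with the Legendre transform of that function as rate. For $Y_n=S_n/b_n$ this transform is $x^2/(2\Sigma)$.

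Conversely, suppose after relabelling that $b_n|\mu_{n,1}|\ge\varepsilon>0$ along a subsequence. The sum $S_n'$ of the terms with $k\ne1$ is independent of $Z_1$, and $\Prob(|S_n'|\le b_n)\to1$ by Chebyshev's inequality. Along the subsequence, for each $x>0$,
\begin{align*}
\Prob(|S_n|\ge xb_n)&\ge\Prob\Big(Z_1^2-1\ge\frac{(x+1)b_n^2}{\varepsilon}\Big)\,\Prob(|S_n'|\le b_n)\\
&=\exp\Big(-(1+o(1))\frac{x+1}{2\varepsilon}\,b_n^2\Big).
\end{align*}
The upper bound of the LDP would force $x^2/(2\Sigma)\le(x+1)/(2\varepsilon)$, which is false for large $x$.
\end{proof}

\end{document}
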